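# Exact Dataset Distillation for Gradient Descent on ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct small training sets on which gradient descent recovers a prescribed two-layer ReLU network exactly, starting from a random initialization that the designer of the data never sees. For any bias-free target with $m$ pairwise non-parallel neurons, $O(m)$ examples suffice. The learner trains both layers together, with weight decay and a constant step size. Its width and iteration count are polynomial and independent of the input dimension $d$. If the target neurons are linearly independent and $d\ge m+2$, then width $O(m\log m)$ is enough, however close together they are. We extend these results to the logistic loss with hard labels and to approximate distillation of arbitrary two-layer networks. Finally, we show that the number of examples is optimal up to a constant factor, and that a dimension-free bound requires both synthetic inputs and weight decay.

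## 1 Introduction

Dataset distillation seeks a few synthetic examples on which training reproduces a given model. Since Wang et al. (2018), a central goal has been one dataset that works for a freshly initialized network. For linear models this is well understood: one example teaches any weight vector to ridge regression (Liu & Zhu, 2016), and convexity makes the initialization irrelevant. To our knowledge, no comparable guarantee exists for networks that learn their features. We give one for two-layer ReLU networks.

The difficulty lies in the optimizer. Making the target a global minimizer does not ensure that gradient descent finds it. Spurious local minima occur even with infinitely many Gaussian examples (Safran & Shamir, 2018), and on such data correlational statistical query algorithms have worst-case complexity $d^{\Omega(m)}$ (Diakonikolas et al., 2020).

Let $\sigma(t)=\max\{t,0\}$. The *student* is a network of width $M$,
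$$F_\theta(x)=\sum_{k=1}^M a_k\,\sigma(w_k\cdot x),\qquad \theta_k=(a_k,w_k)\in\mathbb R^c\times\mathbb R^d .$$
Given $n$ examples, a loss $\ell$ and $\lambda>0$, it runs
$$\theta^{t+1}=\theta^t-\frac{\eta}{\lambda}\nabla J(\theta^t),\qquad J(\theta)=\sum_{i=1}^n\ell(F_\theta(x_i),y_i)+\frac\lambda2\|\theta\|^2. \tag{1}$$
The *target* is
$$f(x)=\sum_{j=1}^m\alpha_jv_j\,\sigma(u_j\cdot x),\qquad \alpha_j>0,\quad \|u_j\|=\|v_j\|=1, \tag{2}$$
where no two $u_j$ are parallel. The teacher knows $f$, $\lambda$ and a bound on the scale of the initialization. It chooses the data once, without seeing $\theta^0$ or any later iterate.

Our contributions are the following.

- We give $4m$ explicit examples on which (1), with the squared loss and Gaussian initialization, satisfies $F_{\theta^t}\to f$ with high probability. Width and iteration count are polynomial and independent of $d$ (Theorem 4.1).
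- We show that width $O(m\log m)$ suffices when the $u_j$ are linearly independent and $d\ge m+2$ (Corollary 4.2).
- We obtain the same guarantee for the logistic loss with labels $\pm1$ when $\lambda$ is small. We also distill any two-layer network of path norm $B$ to accuracy $\varepsilon$ with $O(B^2/\varepsilon^2)$ examples (Corollaries 4.3 and 4.4).
- We prove that almost every scalar target needs $m(1-1/d)$ examples. This rises to $m(d-1)$ if inputs come from a fixed pool, and at least $d$ examples are needed without weight decay (Section 5).

Section 2 constructs a dual certificate with a trapping cone around each target neuron. Section 3 turns it into a deterministic convergence guarantee, which Section 4 applies to random initialization. Section 5 gives the lower bounds. Proofs are in the appendices.

### 1.1 Related Work

**Dataset Distillation**: Wang et al. (2018) show that one gradient step of linear regression from an arbitrary start needs at least $d$ distilled examples. Most later guarantees concern linear or kernel models (Izzo & Zou, 2023; Maalouf et al., 2023; Chen et al., 2024). The closest work is by Kinoshita et al. (2026), who study two-layer ReLU networks on polynomial multi-index tasks. Their student starts from a fixed reference initialization used to build the data, trains one layer at a time on separate distilled sets, and attains small test error. Ours has an unknown initialization, trains both layers on one set, and converges exactly. Unlike us, they analyze distillation algorithms used in practice.

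**Machine Teaching**: Liu & Zhu (2016) extend the teaching dimension of Goldman & Kearns (1995) to regularized linear learners. Like them, we shift the labels to offset weight decay. Iterative teaching (Liu et al., 2017) addresses gradient methods, but supplies new examples as training proceeds. Zhu et al. (2018) survey the area.

**Certificates and Convergence**: For wide ReLU networks with weight decay, the dual solution fixes the directions of all optimal neurons, and their masses range over a polytope (de Dios & Bruna, 2020; Mishkin & Pilanci, 2023). Our decomposition (6) uses this separation of directions from masses. Certificates also appear in teacher–student analyses with random inputs (Akiyama & Suzuki, 2021; Zhou & Ge, 2024). Our logarithmic potential adapts the mirror-descent argument of Chizat (2022), whose global guarantee assumes smooth features and needs a width exponential in $d$. Four ReLUs that produce a linear function on a thin slab appear in the version of Baum's (1988) construction given by Bubeck et al. (2020). We use such a block with the roles of inputs and weights exchanged.

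### 1.2 Notation

Throughout, $m,d\ge2$. We set $B=\sum_j\alpha_j$ and $\gamma=\min_{j\ne l}\sin\angle(u_j,u_l)>0$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|F\|_\infty=\sup_{\|x\|\le1}\|F(x)\|$. Angles between lines lie in $[0,\pi/2]$. Gradients are computed by backpropagation, and each occurrence of $\sigma'(0)$ may take any value in $[0,1]$. A superscript $+$ on an iterate denotes its value after one step.

## 2 Dual Certificates

A dual certificate for $f$ is a function $g(w)=\sum_i r_i\sigma(\xi_i\cdot w)$ with $\|g(w)\|\le\|w\|$ and $g(u_j)=v_j$. To control gradient descent we need more: $g$ should be linear on a cone around each $u_j$, and a random neuron should land in that cone with probability independent of $d$. We arrange this by placing the $\xi_i$ close to a plane.

**Definition 2.1.** A two-dimensional subspace $E$ with orthogonal projection $\Pi$ is a *$(\rho,\beta)$-plane* if $\|\Pi u_j\|\ge\rho>0$ for all $j$, and the lines spanned by the $\Pi u_j$ have pairwise angles at least $\beta>0$.

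**Lemma 2.2.**

(a) There is a $(\rho,\beta)$-plane with $\rho=\beta=\gamma/(2m^3)$.

(b) If $d\ge m+2$ and $[u_1\cdots u_m]$ has smallest singular value $s_{\min}>0$, there is one with $\rho=s_{\min}/\sqrt m$ and $\beta=\pi/m$.

Fix a $(\rho,\beta)$-plane. Let $p_j=\Pi u_j/\|\Pi u_j\|$, and let $z_j\in E$ be a unit vector orthogonal to $p_j$. Then $z_j\cdot u_j=0$ and $p_j\cdot u_j\ge\rho$. Set
$$A=\frac{6m}{\rho},\qquad K=\frac{16A}{\beta},\qquad \Lambda=8mK=\frac{768m^2}{\rho\beta}.$$
For $i=(j,s,s')$ with $1\le j\le m$ and $s,s'\in\{\pm1\}$, define
$$\xi_i=Kz_j+\tfrac12(sAp_j+s'u_j),\qquad r_i=ss'v_j. \tag{3}$$
Since $\rho\le1$ and $\beta\le\pi/m$,
$$K\ge10A\ge120,\quad \|\xi_i\|\le2K,\quad \sum_i\|\xi_i\|\le\Lambda,\quad \Lambda\ge\max\{16K,\,900m\}. \tag{4}$$
The resulting function is $g=\sum_jv_j\varphi_j$, where $\varphi_j(w)=\sum_{s,s'}ss'\sigma(\xi_{j,s,s'}\cdot w)$.

### 2.1 Cones and Growth

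Let $H(w)=\max_l|u_l\cdot w|$ and
$$\mathcal C_j=\{w:\ 2K|z_j\cdot w|+H(w)<A\,p_j\cdot w\}.$$

**Proposition 2.3.** The set $\mathcal C_j$ is a convex cone containing the closed ball of radius $1/K$ around $u_j$. Each $\xi_i\cdot w$ has a constant non-zero sign on $\mathcal C_j$, and
$$\sum_i\sigma'(\xi_i\cdot w)\,r_i\xi_i^\top=\pm v_ju_j^\top\qquad\text{for }w\in\pm\mathcal C_j .$$
Moreover, $\varphi_j(u_j)=1$ and $\varphi_l(u_j)=0$ for $l\ne j$.

The certificate assigns each neuron an energy
$$V(a,w)=\tfrac12\|(a,w)\|^2-a\cdot g(w).$$
This energy grows quadratically away from the rays through $(v_j,\pm u_j)$.

**Proposition 2.4.** Every neuron $(a,w)$ is of at least one of two types.

- *Small*: $\|(a,w)\|^2\le8K^2V(a,w)$.
- *Aligned*: for some $j$, with $h=u_j\cdot w\neq0$, we have $w\in\operatorname{sign}(h)\,\mathcal C_j$ and $V(a,w)=\frac12\|(a,w)-(|h|v_j,hu_j)\|^2$.

In particular, $V\ge0$.

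## 3 Gradient Descent on Tilted Data

Ordinarily the residuals form a certificate only at the end of training. We choose data for which they are close to one from the first step.

**Definition 3.1.** A dataset with inputs $x_i=\tau_i\xi_i$, $\tau_i>0$, is *$\kappa$-tilted* if
$$\lambda^{-1}\ell(\tau_i o,y_i)=\text{const}-r_i\cdot o+D_i(o)\qquad(o\in\mathbb R^c), \tag{5}$$
where $D_i\ge0$ is convex with $\kappa$-Lipschitz gradient, $D_i(f(\xi_i))=0$, and $D_i(o)\ge\frac{\kappa}{48}\|o-f(\xi_i)\|^2$ whenever $\|o\|\le1/\kappa$.

For such data, $J/\lambda$ equals a constant plus
$$\mathcal E(\theta)=\sum_kV(\theta_k)+\sum_iD_i(F_\theta(\xi_i)), \tag{6}$$
and (1) becomes $\theta^+=\theta-\eta\nabla\mathcal E(\theta)$. The first sum acts on each neuron separately and sets its direction. The second couples the neurons weakly and sets their masses.

In this section the data are $\kappa$-tilted, and
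$$R\ge\max\{2,B\},\qquad 0<\kappa\le\Lambda^{-4}R^{-9},\qquad 0<\eta\le\tfrac14\Lambda^{-4}. \tag{7}$$

### 3.1 Guides

We follow just one student neuron for each target neuron. The others may change activation patterns arbitrarily often.

**Definition 3.2.** A neuron $(a,w)$ of $\theta^0$ is a *guide for $j$* if $w\in\mathcal C_j$, $u_j\cdot w\ge0$ and $v_j\cdot a\ge1/R$. We call $\theta^0$ *admissible* if $\|\theta^0\|\le R$ and every $j$ has a guide.

For a neuron $(a,w)$ and an index $j$, put
$$P=v_j\cdot a+u_j\cdot w,\qquad q=\frac{(a,w)}{P}-\frac{(v_j,u_j)}2,\qquad \Phi_j=\log P-\|q\|^2 .$$
The neuron is *on track for $j$* if
$$w\in\mathcal C_j,\qquad P>0,\qquad\|q\|\le R^2,\qquad v_j\cdot a\ge P/(4R^2).$$
We measure the coupling by $e_i=\nabla D_i(F_\theta(\xi_i))$ and $\zeta=\sum_i\|e_i\|\|\xi_i\|$.

**Lemma 3.3.** If a neuron is on track for $j$ and $16R^4\zeta\le1/K$, then it is on track after one step, and
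$$\Phi_j^+-\Phi_j\ge-\eta\sum_i(e_i\cdot v_j)\,\sigma(u_j\cdot\xi_i)-300\,\eta R^8\zeta^2 .$$

### 3.2 Convergence

Weighting these inequalities by $\alpha_j$ reassembles $f$ on the right-hand side. Together with the evolution of $\|\theta\|^2$, this gives a Lyapunov function.

**Proposition 3.4.** If $\theta^0$ is admissible, then for all $t$,
$$\|\theta^t\|^2\le16R^5,\qquad\|\nabla\mathcal E(\theta^t)\|^2\le3\Lambda^4\mathcal E(\theta^t),$$
and $\sum_{t\ge0}\mathcal E(\theta^t)\le4R^5/\eta$.

A small value of $\mathcal E$ controls the student on all inputs, including those far from the training set.

**Proposition 3.5.** Let $0<\varepsilon\le1$. If $\|\theta\|^2\le16R^5$ and $\mathcal E(\theta)\le\kappa\varepsilon^4/(9\Lambda^2R^{10})$, then $\|F_\theta-f\|_\infty\le\varepsilon$.

## 4 Specialization to Random Initialization

Draw $w_k^0\sim N(0,\nu_w^2I_d)$ and $a_k^0\sim N(0,\nu_a^2I_c)$ independently, with $\nu_w>0$. For a failure probability $\delta\in(0,1)$, we require
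$$M\ge\frac{4000}{\beta}\log\frac{2m}{\delta},\qquad \nu_a\ge\frac2R,\qquad M(d\nu_w^2+c\nu_a^2)\le\frac{\delta R^2}{2}. \tag{8}$$
For the *standard initialization* $\nu_w^2=1/d$, $\nu_a^2=1/M$, the last two conditions hold with $R=B+2\sqrt{(M+c)/\delta}$.

**Squared Loss**: Our main result concerns $\ell(o,y)=\frac12\|o-y\|^2$ and holds for every $\lambda>0$.

**Theorem 4.1.** Assume (7) and (8). Run (1) on the $4m$ examples
$$x_i=\sqrt{\kappa\lambda}\;\xi_i,\qquad y_i=f(x_i)+\sqrt{\lambda/\kappa}\;r_i .$$
With probability at least $1-\delta$, the iterates are bounded, $\nabla J(\theta^t)\to0$, and
$$\|F_{\theta^t}-f\|_\infty\to0 .$$
On the same event, for every $\varepsilon\in(0,1]$, the error exceeds $\varepsilon$ for at most
$$T(\varepsilon)=\frac{36\Lambda^2R^{15}}{\eta\kappa\varepsilon^4}$$
values of $t$. Among the first $\lceil T(\varepsilon)\rceil$ iterates, the one with the least training objective has error at most $\varepsilon$.

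One dataset therefore serves all widths, variances and step sizes allowed by (7) and (8). With the largest permitted $\kappa$ and $\eta$, we have $T(\varepsilon)=144\Lambda^{10}R^{24}/\varepsilon^4$. We have not optimized these exponents.

**Width**: The required width depends on the plane only through $\beta$. Substituting the two planes of Lemma 2.2 gives the following.

**Corollary 4.2.** With the standard initialization, Theorem 4.1 applies:

(a) to every target (2), with $M=O(m^3\gamma^{-1}\log(m/\delta))$ and $T$ polynomial in $m,1/\gamma,B,c,1/\delta,1/\varepsilon$;

(b) to linearly independent $u_j$ with $d\ge m+2$, with $M=O(m\log(m/\delta))$ and $T$ polynomial in $m,1/s_{\min},B,c,1/\delta,1/\varepsilon$.

Representing $f$ takes $m$ neurons, so the width in (b) is optimal up to the logarithm.

**Hard Labels**: In classification the labels cannot be shifted, but the input scales can be tuned instead. Each target neuron is then encoded by a parallelogram with XOR labels.

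**Corollary 4.3.** Let $c=1$ and $\ell(o,y)=\log(1+e^{-yo})$. Assume (7) and (8) with $\kappa=4\lambda$. There are $\tau_i\in(\lambda,4\lambda)$ for which the conclusions of Theorem 4.1 hold with $x_i=\tau_i\xi_i$ and $y_i=r_i\in\{\pm1\}$.

Some upper bound on $\lambda$ is needed even for linear logistic regression (Liu & Zhu, 2016).

**Arbitrary Networks**: For approximate distillation, no assumption on the width or separation of the target is needed.

**Corollary 4.4.** Let $f$ have the form (2) with any number of neurons, possibly parallel. Let $\mu$ be a distribution on the unit ball and $0<\varepsilon<\min\{1,B\}$. There are $4\lceil B^2/\varepsilon^2\rceil$ examples on which (1), with the squared loss and standard initialization, reaches $\|F_{\theta^t}-f\|_{L^2(\mu)}\le3\varepsilon$ with probability at least $1-\delta$. Width and iteration count are polynomial in $B,c,1/\varepsilon,1/\delta$.

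## 5 Lower Bounds

Let $c=1$, and let $\ell$ be continuously differentiable in its first argument. Call $\theta$ *stationary* if $\nabla J(\theta)=0$ for some choice of the values $\sigma'(0)$. By compactness, a bounded run with $\nabla J(\theta^t)\to0$ and $F_{\theta^t}\to f$ accumulates at a stationary point that computes $f$.

**Proposition 5.1.** For almost every $(u_1,\dots,u_m)$, the following holds for all $\alpha_j,v_j$, all $\lambda>0$ and all widths. If a stationary point on $n$ examples computes $f$, then $n\ge m(1-1/d)$. If the inputs must be multiples of vectors from a countable pool fixed in advance, then $n\ge m(d-1)$.

Thus Theorem 4.1 uses the optimal number of examples up to a constant, and synthesizing inputs saves a factor of order $d$ over selecting them. Weight decay is also essential, in analogy with the linear bound of Wang et al. (2018).

**Proposition 5.2.** Let $\lambda=0$ and fix $n<d$ examples. Run gradient descent from the Gaussian initialization, with any fixed step size and fixed value of $\sigma'(0)$. The probability that the iterates are bounded and $F_{\theta^t}\to f$ is zero.

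## 6 Conclusion

We have shown that $O(m)$ fixed examples steer gradient descent from an unknown random start to a prescribed network of $m$ neurons. The data make the loss nearly linear, with a dual certificate as its slope, so that the neurons find their directions almost independently.

The construction has limits. It depends on $\lambda$, and its labels are not the target's own predictions. It covers biases only if they are penalized and the teacher may set the constant input coordinate. Whether gradient descent can be taught with $O(m)$ correctly labeled examples remains open, as does the extension to deeper networks.

## A Dual Certificates: Proofs

**Proof of Lemma 2.2.** (a) Let $g_1,g_2$ be independent standard Gaussian vectors in $\mathcal U=\operatorname{span}\{u_j\}$, and let $E$ be their span. For $j\ne l$,
$$\left|\det\begin{pmatrix}g_1\cdot u_j&g_1\cdot u_l\\ g_2\cdot u_j&g_2\cdot u_l\end{pmatrix}\right|=\operatorname{area}(g_1,g_2)\,\operatorname{area}(\Pi u_j,\Pi u_l),$$
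where $\operatorname{area}$ is the area of the spanned parallelogram. The left side is distributed as $\sin\angle(u_j,u_l)\,X|Z|$, where $X$ is the norm of a standard planar Gaussian and $Z$ is an independent standard normal. We have
$$\Pr(X|Z|\le t)\le\sqrt{2/\pi}\;t\;\mathbb E[X^{-1}]=t.$$
So with probability greater than $1/2$, all $\binom m2$ determinants exceed $\gamma/m^2$ in absolute value. By Markov's inequality, $\operatorname{area}(g_1,g_2)\le\|g_1\|\|g_2\|\le2m$ with probability at least $1/2$.

Hence some $E$ has $\operatorname{area}(\Pi u_j,\Pi u_l)\ge\gamma/(2m^3)$ for all pairs. This area is at most $\|\Pi u_j\|$ and at most the angle between the two lines.

(b) Define $Q_0:\mathbb R^d\to\mathbb R^2$ by $Q_0u_j=\rho(\cos\frac{\pi j}m,\sin\frac{\pi j}m)$ and $Q_0=0$ on $\mathcal U^\perp$. Then $\|Q_0\|\le\rho\sqrt m/s_{\min}=1$. Let $O$ have two orthonormal rows in $\mathcal U^\perp$, and put
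$$Q=Q_0+(I-Q_0Q_0^\top)^{1/2}O.$$
Then $QQ^\top=I$ and $Qu_j=Q_0u_j$. The row space of $Q$ is the required plane. ∎

Call $j$ *near* $w$ if $2K|z_j\cdot w|\le A\|\Pi w\|+H(w)$.

**Lemma A.1.**

(i) $|\varphi_j(w)|\le\min\{A|p_j\cdot w|,\,|u_j\cdot w|\}$.

(ii) If $j$ is not near $w$, the four numbers $\xi_{j,s,s'}\cdot w$ share a non-zero sign, and $\varphi_j(w)=0$.

(iii) If at least two indices are near $w$, then $7A\|\Pi w\|\le H(w)$ and $\|g(w)\|\le\|w\|/2$.

*Proof.* Put $t=Kz_j\cdot w$, $b=Ap_j\cdot w$ and $h=u_j\cdot w$, so that $\xi_{j,s,s'}\cdot w=t+(sb+s'h)/2$. The identity $\sigma(t+x)+\sigma(t-x)=t+\max\{|t|,|x|\}$ gives
$$\varphi_j(w)=\max\{|t|,\tfrac12|b+h|\}-\max\{|t|,\tfrac12|b-h|\}.$$
Therefore $|\varphi_j(w)|\le\frac12\big||b+h|-|b-h|\big|=\min\{|b|,|h|\}$, which is (i). If $j$ is not near $w$, then $|t|>(|b|+|h|)/2$, which gives (ii).

For (iii), let $N\ge2$ indices be near $w$, and write $r=\|\Pi w\|$ and $H=H(w)$. If $r=0$, then $g(w)=0$ by (i). Otherwise, for each near $j$, the angle $\psi_j$ between the lines through $\Pi w$ and $p_j$ satisfies
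$$\psi_j\le\frac\pi2\sin\psi_j=\frac{\pi|z_j\cdot w|}{2r}\le\frac{Ar+H}{Kr}.$$
The lines through the $p_j$ are $\beta$-separated, so $(N-1)\beta\le2(Ar+H)/(Kr)$. Using $\beta K=16A$,
$$2\le N\le2(N-1)\le\frac{Ar+H}{4Ar}.$$
Thus $7Ar\le H$. By (i) and (ii), $\|g(w)\|\le NAr\le(Ar+H)/4\le\|w\|/2$. ∎

**Proof of Proposition 2.3.** The defining inequality of $\mathcal C_j$ compares a seminorm with a linear function, so $\mathcal C_j$ is a convex cone. If $\|w-u_j\|\le1/K$, its left side is at most $4$ and its right side is at least $6m-A/K>4$.

Let $w\in\mathcal C_j$. In the notation above, $2|t|+|h|<b$, so $\xi_{j,s,s'}\cdot w$ has sign $s$. The index $j$ is near $w$ and $A\|\Pi w\|>H(w)$, so by Lemma A.1(iii) no other index is near. For each $l\ne j$, the four numbers $\xi_{l,s,s'}\cdot w$ therefore share a non-zero sign. This sign is constant on $\mathcal C_j$ by connectedness.

The remaining claims follow from $\sum_{s,s'}ss'\xi_{l,s,s'}=0$ and $\sum_{s'}ss'\xi_{j,s,s'}=su_j$. ∎

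**Proof of Proposition 2.4.** Unless exactly one index is near $w$, Lemma A.1 gives $\|g(w)\|\le\|w\|/2$. Then $V\ge\|(a,w)\|^2/4$, and the neuron is small.

Suppose only $j$ is near, so $g(w)=v_j\varphi_j(w)$. Decompose $w=hu_j+w_\perp$ and $a=a_1v_j+a_\perp$ orthogonally.

If $\|w_\perp\|<|h|/K$, then $w/h\in\mathcal C_j$ and $g(w)=|h|v_j$ by Proposition 2.3. So $2V=\|a-|h|v_j\|^2+\|w_\perp\|^2$, and the neuron is aligned.

Otherwise $|h|\le K\|w_\perp\|$. Lemma A.1(i) gives
$$2V\ge\|a_\perp\|^2+\|w_\perp\|^2+(|a_1|-|h|)^2.$$
Since $a_1^2\le2(|a_1|-|h|)^2+2h^2$,
$$\|(a,w)\|^2\le\|a_\perp\|^2+(1+3K^2)\|w_\perp\|^2+2(|a_1|-|h|)^2\le8K^2V.\qquad∎$$

## B Gradient Descent: Proofs

For neuron $k$, let $\sigma'_{ik}$ be the derivative used on example $i$, and define
$$G_k=\sum_i\sigma'_{ik}r_i\xi_i^\top,\qquad\Delta_k=-\sum_i\sigma'_{ik}e_i\xi_i^\top .$$
Then $\|G_k\|\le\Lambda$ and $\|\Delta_k\|\le\zeta$. For a $c\times d$ matrix $G$, let $\widehat G(a,w)=(Gw,G^\top a)$. This map is symmetric and has norm $\|G\|$. Because $\sigma(\xi_i\cdot w_k)=\sigma'_{ik}\,\xi_i\cdot w_k$, also at a kink, we have $G_kw_k=g(w_k)$ and
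$$\nabla_{\theta_k}\mathcal E=(I-\widehat G_k-\widehat\Delta_k)\theta_k. \tag{9}$$

Each $D_i$ is non-negative with $\kappa$-Lipschitz gradient and vanishes at $f(\xi_i)$. So $\|e_i\|^2\le2\kappa D_i(F_\theta(\xi_i))$ and $\|e_i\|\le\kappa\|F_\theta(\xi_i)-f(\xi_i)\|$. Since $\sum_i\|\xi_i\|^2\le\Lambda^2$,
$$\zeta^2\le2\kappa\Lambda^2\mathcal E,\qquad \zeta\le\kappa\Lambda^2\|F_\theta-f\|_\infty. \tag{10}$$

### B.1 Guides

**Proof of Lemma 3.3.** Drop the indices $j$ and $k$. Put $\omega=(v,u)$ and $\vartheta=(a,w)/P=\omega/2+q$. Then $q\perp\omega$ and $\|\vartheta\|\le2R^2$.

By Proposition 2.3, $G=vu^\top$. The symmetric map $S=(1-\eta)I+\eta\widehat G$ has eigenvalue $1$ on $\omega$, eigenvalue $1-2\eta$ on $(v,-u)$, and eigenvalue $1-\eta$ on their orthogonal complement.

Let $\chi=\omega\cdot\widehat\Delta\vartheta$, so $|\chi|\le3R^2\zeta\le1/2$. By (9),
$$P^+=(1+\eta\chi)P>0,\qquad \vartheta^+-S\vartheta=\eta\,\frac{\widehat\Delta\vartheta-\chi S\vartheta}{1+\eta\chi}.$$
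It follows that
$$\|\vartheta^+-S\vartheta\|\le2\eta(2R^2\zeta+6R^4\zeta)\le16\eta R^4\zeta. \tag{11}$$

*The neuron stays on track.* Since $\vartheta^+-S\vartheta=q^+-Sq$,
$$\|q^+\|\le(1-\eta)\|q\|+\eta\cdot16R^4\zeta\le R^2. \tag{12}$$
Next let $b=v\cdot a/P=(v,0)\cdot\vartheta$. As $u\cdot w/P=1-b$, we have $(v,0)\cdot S\vartheta=(1-2\eta)b+\eta$. By (11),
$$b^+\ge(1-2\eta)b+\eta/2\ge1/(4R^2).$$
Finally,
$$w^+=(1-\eta)w+\eta(v\cdot a)\Big(u+\frac{\Delta^\top a}{v\cdot a}\Big),\qquad\frac{\|\Delta^\top a\|}{v\cdot a}\le8R^4\zeta\le\frac1K .$$
So $w^+$ is a positive combination of two points of $\mathcal C_j$, and lies in $\mathcal C_j$.

*The potential.* The vectors $w$ and $u$ both lie in $\mathcal C_j$ and so activate the same examples. Hence
$$\chi_0:=\tfrac12\,\omega\cdot\widehat\Delta\omega=v^\top\Delta u=-\sum_i(e_i\cdot v)\sigma(u\cdot\xi_i).$$
Also $|\chi-\chi_0|\le\sqrt2\,\zeta\|q\|\le\|q\|^2+\zeta^2/2$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
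$$\log P^+-\log P\ge\eta\chi_0-\eta\|q\|^2-10\eta R^4\zeta^2 .$$
Squaring the first inequality of (12) and using convexity gives
$$\|q^+\|^2\le(1-\eta)\|q\|^2+256\eta R^8\zeta^2.$$
Subtracting proves the claim. ∎

### B.2 Convergence

**Proof of Proposition 3.4.** Choose a guide for each $j$ and evaluate $\Phi_j$ on that neuron. Initially $1/R\le P\le\sqrt2R$ and $\|q\|\le\|(a,w)\|/P\le R^2$. So each guide is on track, and $\Phi_j\ge-R-R^4$. Define
$$\Psi=\tfrac14\|\theta\|^2-\sum_j\alpha_j\Phi_j+4R^2 .$$
While the guides are on track, $\Phi_j\le P\le\sqrt2\|\theta\|$. Since $B\le R$ and $R\ge2$,
$$\Psi\ge\tfrac18\|\theta\|^2,\qquad\Psi(\theta^0)\le\tfrac{21}4R^2+R^5\le2R^5 .$$

Suppose that at the current iterate the guides are on track and $\Psi\le2R^5$. We show that they stay on track and that $\Psi^+\le\Psi-\eta\mathcal E/2$.

*Step 1: the coupling is weak.* We have $\|\theta\|^2\le16R^5$, so $\|F_\theta-f\|_\infty\le\|\theta\|^2/2+B\le9R^5$. By (10), (7) and (4),
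$$16R^4\zeta\le144\kappa\Lambda^2R^9\le144/\Lambda^2\le1/K.$$
Lemma 3.3 therefore applies to every guide. Moreover,
$$300BR^8\zeta^2\le600\kappa\Lambda^2R^9\mathcal E\le\mathcal E/4.$$
Summing with weights $\alpha_j$ gives
$$\sum_j\alpha_j(\Phi_j^+-\Phi_j)\ge-\eta\sum_ie_i\cdot f(\xi_i)-\tfrac14\eta\mathcal E. \tag{13}$$

*Step 2: the gradient is small.* For a small neuron,
$$\|(I-\widehat G_k)\theta_k\|^2\le4\Lambda^2\cdot8K^2V(\theta_k)\le\Lambda^4V(\theta_k).$$
For an aligned neuron, $G_k=\pm v_ju_j^\top$. Thus $0\preceq I-\widehat G_k\preceq2I$, and
$$\|(I-\widehat G_k)\theta_k\|^2\le2\,\theta_k\cdot(I-\widehat G_k)\theta_k=4V(\theta_k).$$
By (9) and (10),
$$\|\nabla\mathcal E\|^2\le2\Lambda^4\mathcal E+2\zeta^2\|\theta\|^2\le(2\Lambda^4+64\kappa\Lambda^2R^5)\mathcal E\le3\Lambda^4\mathcal E .$$

*Step 3: descent.* Equation (9) gives
$$\tfrac12\theta\cdot\nabla\mathcal E=\sum_kV(\theta_k)+\sum_ie_i\cdot F_\theta(\xi_i).$$
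By Step 2 and (7), $\eta^2\|\nabla\mathcal E\|^2\le\eta\mathcal E$. Therefore
$$\tfrac14\|\theta^+\|^2-\tfrac14\|\theta\|^2\le-\eta\sum_kV(\theta_k)-\eta\sum_ie_i\cdot F_\theta(\xi_i)+\tfrac14\eta\mathcal E .$$
Subtract (13). Convexity gives $e_i\cdot(F_\theta(\xi_i)-f(\xi_i))\ge D_i(F_\theta(\xi_i))$, so $\Psi^+-\Psi\le-\eta\mathcal E/2$.

By induction these bounds hold at every step. Summing over $t$ and using $\Psi\ge0$ finishes the proof. ∎

**Proof of Proposition 3.5.** Let $\epsilon_0=\sqrt{\mathcal E/\kappa}$. By hypothesis and (4),
$$\epsilon_0\le\frac{\varepsilon^2}{3\Lambda R^5}\le\frac{\varepsilon^2}{2560\,mR^5}.$$

Form $\bar\theta$ by replacing each small neuron with $0$ and each remaining neuron with $(|h|v_j,hu_j)$, as in Proposition 2.4. Then $\|\theta-\bar\theta\|^2\le8K^2\mathcal E$ and $\|\bar a_k\|\le\|w_k\|$. Consequently,
$$\|F_\theta-F_{\bar\theta}\|_\infty\le\sum_k\|w_k\|\big(\|a_k-\bar a_k\|+\|w_k-\bar w_k\|\big)\le16KR^{5/2}\sqrt{\mathcal E}\le\frac{\epsilon_0}{2K}.$$
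Since $\|F_\theta(\xi_i)\|\le16KR^5\le1/\kappa$, Definition 3.1 gives $\|F_\theta(\xi_i)-f(\xi_i)\|\le7\epsilon_0$. So $W=F_{\bar\theta}-f$ satisfies $\|W(\xi_i)\|\le8\epsilon_0$ for all $i$.

Write
$$F_{\bar\theta}(x)=\sum_jv_j\big[\alpha_j'\sigma(u_j\cdot x)+\alpha_j''\sigma(-u_j\cdot x)\big].$$
The coefficients are non-negative and sum to at most $\|\theta\|^2\le16R^5$. As $\sigma(-t)=\sigma(t)-t$,
$$W(x)=\sum_jb_jv_j\sigma(u_j\cdot x)-Lx,\qquad b_j=\alpha_j'+\alpha_j''-\alpha_j,\qquad L=\sum_j\alpha_j''v_ju_j^\top .$$

By Proposition 2.3, $\sum_{s,s'}ss'W(\xi_{j,s,s'})=b_jv_j$, so $|b_j|\le32\epsilon_0$. The points $\xi_{j,1,1}$ and $\xi_{j,1,-1}$ differ by $u_j$, and comparing $W$ at them gives
$$\|Lu_j\|\le16\epsilon_0+32m\epsilon_0\le40m\epsilon_0.$$
Hence
$$\|L\|_F^2=\sum_j\alpha_j''\,v_j\cdot Lu_j\le640\,mR^5\epsilon_0 .$$
Altogether, $\|F_\theta-f\|_\infty\le33m\epsilon_0+\sqrt{640\,mR^5\epsilon_0}\le\varepsilon$. ∎

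## C Random Initialization: Proofs

**Lemma C.1.** Under (8), $\theta^0$ is admissible with probability at least $1-\delta$.

*Proof.* Markov's inequality gives $\Pr(\|\theta^0\|>R)\le\delta/2$.

Fix $j$ and a neuron $(a,w)$. The conditions on $w$ in Definition 3.2 are scale invariant, so take $w$ standard Gaussian. Write $w=w'+Zz_j$, where $w'\perp z_j$ is independent of the standard normal $Z$. Consider three independent events.

1. $p_j\cdot w'\ge1$, $u_j\cdot w'\ge0$ and $H(w')\le2m$. The variable $u_j\cdot w'$ is a positive multiple of $p_j\cdot w'$ plus an independent symmetric variable. So this event has probability at least $\frac12(0.158)-2me^{-2m^2}\ge0.077$.
2. $|Z|<\beta/64$. This has probability at least $\frac34\cdot\beta/64$.
3. $v_j\cdot a\ge\nu_a/2$. This has probability at least $0.3$.

On their intersection, $2K|Z|<A/2$ and $H(w)\le2m+1\le A/2$. Since $p_j\cdot w=p_j\cdot w'\ge1$, we get $w\in\mathcal C_j$. Also $u_j\cdot w=u_j\cdot w'\ge0$ and $v_j\cdot a\ge1/R$.

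Each neuron is thus a guide for $j$ with probability at least $\beta/4000$. Some $j$ lacks a guide with probability at most $me^{-M\beta/4000}\le\delta/2$. ∎

**Proof of Theorem 4.1.** With $\tau=\sqrt{\kappa\lambda}$, homogeneity of $f$ gives
$$\frac1{2\lambda}\|\tau o-y_i\|^2=\frac\kappa2\|o-f(\xi_i)\|^2-r_i\cdot o+\text{const}.$$
So the data are $\kappa$-tilted. On the event of Lemma C.1, Proposition 3.4 gives boundedness, $\mathcal E(\theta^t)\to0$ and $\nabla J(\theta^t)\to0$.

Let $\mathcal E_*=\kappa\varepsilon^4/(9\Lambda^2R^{10})$. Then
$$\sum_t\mathcal E(\theta^t)\le4R^5/\eta=T(\varepsilon)\,\mathcal E_*.$$
So at most $T(\varepsilon)$ iterates have $\mathcal E>\mathcal E_*$, and the least of the first $\lceil T(\varepsilon)\rceil$ values is at most $\mathcal E_*$. Proposition 3.5 gives the remaining claims. ∎

**Proof of Corollary 4.3.** We have $|f(\xi_i)|\le2KR\le1/\kappa$. The continuous function
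$$\tau\mapsto\frac{\tau}{1+\exp(r_i\tau f(\xi_i))}$$
is below $\lambda$ at $\tau=\lambda$, and at least $4\lambda/(1+e)>\lambda$ at $\tau=4\lambda$. Choose $\tau_i$ where it equals $\lambda$.

Then the convex function $D_i$ in (5) has zero derivative at $f(\xi_i)$, and we choose the constant so that it vanishes there. Everywhere, $D_i''\le\tau_i^2/(4\lambda)\le\kappa$. For $|o|\le1/\kappa$ we have $|\tau_io|\le1$, so $D_i''(o)\ge\tau_i^2/(6\lambda)\ge\kappa/24$. The data are therefore $\kappa$-tilted, and the proof of Theorem 4.1 applies. ∎

**Proof of Corollary 4.4.** We use Maurey's sampling argument (Pisier, 1981). Draw $m'=\lceil B^2/\varepsilon^2\rceil\ge2$ neurons independently with probabilities $\alpha_j/B$, and give each weight $B/m'$. The expected squared $L^2(\mu)$ error is at most $B^2/m'$, so some draw has error at most $\varepsilon$.

Let $\psi=\varepsilon/B<1$, and adjust the sampled directions one at a time. For each, take $m'$ candidates spaced $\psi/m'$ apart on a great circle starting at that direction. Each previously chosen line makes an angle less than $\psi/(2m')$ with at most one candidate. Some candidate avoids them all, and we choose it.

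This changes the network by at most $B\psi=\varepsilon$ on the unit ball and ensures $\gamma\ge\psi/(4m')$. Now apply Corollary 4.2(a). ∎

## D Lower Bounds: Proofs

**Proof of Proposition 5.1.** Let $\theta$ be stationary with $F_\theta=f$, and put $b_i=-\lambda^{-1}\ell'(F_\theta(x_i),y_i)\,x_i$. Stationarity gives
$$w_k=a_k\sum_i\sigma'_{ik}b_i.$$
Let $\mathcal P=\{i:x_i\cdot w_k>0\}$ and $\mathcal Z=\{i:x_i\cdot w_k=0\}$. Since $w_k\perp b_i$ for $i\in\mathcal Z$, the vector $w_k$ is a multiple of the projection of $\sum_{i\in\mathcal P}b_i$ onto $\{b_i:i\in\mathcal Z\}^\perp$.

Each $u_j$ is parallel to some non-zero $w_k$. Otherwise $F_\theta$ would be differentiable at a generic point of $u_j^\perp$, where $f$ is not. So $(u_1,\dots,u_m)$ is the image of $(b_1,\dots,b_n)\in\mathbb R^{nd}$ under one of finitely many semialgebraic maps, indexed by a sign and a pair $(\mathcal P,\mathcal Z)$ for each $j$.

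Semialgebraic maps do not increase dimension (Bochnak et al., 1998, Theorem 2.8.8). These images are therefore null in $(\mathbb S^{d-1})^m$ when $nd<m(d-1)$.

For a fixed $n$-tuple from the pool, $(b_1,\dots,b_n)$ lies in a subspace of dimension at most $n$. The images are then null when $n<m(d-1)$, and there are only countably many tuples. ∎

**Proof of Proposition 5.2.** Let $x$ be a unit vector orthogonal to all inputs. The coordinates $Z_k=w_k\cdot x$ never change and do not affect the other coordinates. Condition on the initial values of those other coordinates. The output weights $a^t\in\mathbb R^M$ are then deterministic, while $Z$ is a non-degenerate Gaussian vector.

If the iterates are bounded and $F_{\theta^t}\to f\ne0$, then $(a^t)$ has a non-zero accumulation point $\bar a$, which can be chosen independently of $Z$. Since $F_{\theta^t}(x)-F_{\theta^t}(-x)=a^t\cdot Z$, convergence forces $\bar a\cdot Z=f(x)-f(-x)$. This event has probability zero. ∎
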